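# Learning in varieties of the form V∗W from positive data

Claude

*Autonomous unpublished manuscript*

**Abstract**

García and Ruiz infer languages of $\mathbf V*\mathbf{LI}_k$ by composing a transducer, fixed in advance, with an automaton inferred for $\mathbf V$. We study products $\mathbf V*\mathbf W$, where $\mathbf V$ is a variety of ordered monoids and $\mathbf W$ is a variety of ordered semigroups, so that the transducer may be an unknown member of an infinite family. If $\mathbf W$ is locally finite, we prove that $\mathbf V*\mathbf W$ is identifiable from positive data exactly when $\mathbf V$ is. If both factors have finite elasticity and $\mathbf W$ is not locally finite, the product is identifiable exactly when $\mathbf V$ satisfies $x\le x^n$ for some $n\ge2$. We obtain identifiable extensions of the $k$-testable languages, and of their right and modular versions, that use windows of unbounded length.

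*Keywords:* Grammatical inference; Positive varieties; Wreath product; Well quasi-orders

## 1. Introduction

A learner that sees only positive examples receives no warning when its hypothesis is too large. For this reason the regular languages cannot be identified in the limit from such data [8], and one looks for subfamilies that meet Angluin's condition [1].

García and Ruiz [7] gave a common treatment of many such subfamilies. They pass the sample through a transducer that reports its segments of length $k$, infer a language of a base variety $\mathbf V$, and take the cascade product. Provided that the base step returns a smallest language, the outcome is the smallest language of $\mathbf V*\mathbf{LI}_k$ containing the sample. The transducer has to be known beforehand.

Related constructions have the same restriction. Fernau's function distinguishable languages [6] combine reversibility with a given finite-state function, and Zetzsche [21] pulls well quasi-orders back along given transducers. The closest general result we know is Kanazawa's theorem [11] that *finite elasticity*, a sufficient condition for identification [20,13], is preserved by inverse images under a finite-valued relation. It covers one transducer and a base of finite elasticity. Learners that return smallest hypotheses are studied abstractly in [9]. Cascades with unknown components are studied in [17], but from labelled examples.

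In this paper the transducer ranges over a variety $\mathbf W$ of ordered semigroups, and $\mathbf V$ is a variety of ordered monoids. The main result, Theorem 11, has two parts.

- If $\mathbf W$ is locally finite, as $\mathbf{LI}_k$ is, then $\mathbf V*\mathbf W$ is identifiable if and only if $\mathbf V$ is. Neither smallest languages nor finite elasticity are required.
- If $\mathbf V$ and $\mathbf W$ have finite elasticity and $\mathbf W$ is not locally finite, then $\mathbf V*\mathbf W$ is identifiable if and only if $\mathbf V$ satisfies $x\le x^n$ for some $n\ge 2$.

In the second case there are infinitely many possible transducers, and one inequality on the base decides whether they can be learned along with it. For an unordered base, the inequality says that its monoids are unions of groups. It also occurs, as a necessary condition, in a different problem: deciding whether the derivation relation of a finite ordered semigroup is a well quasi-order [3,12].

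The criterion separates the examples of [7]. The locally testable, right locally testable and modular families remain identifiable when suitable windows of unbounded length are added. The dot-depth one families built on subwords of length at least two do not.

## 2. Definitions and notation

We refer to [14,15,16] for ordered semigroups and to [4] for quasi-orders on words.

### 2.1. Languages and quasi-orders

Alphabets are finite, $\varepsilon$ is the empty word, and $|w|_a$ counts the occurrences of $a$ in $w$. A set $X\subseteq A^+$ is *factorial* if it contains every nonempty segment of each of its words.

A quasi-order on $A^+$ is *stable* if $u\le v$ implies $puq\le pvq$ for all $p,q\in A^*$. We write ${\uparrow}F$ for the set of words above some word of $F$. Sets of this form are *upper sets*, and their complements are *lower sets*. In a *well quasi-order* (wqo), every infinite sequence has terms $w_i\le w_j$ with $i<j$. A wqo has no infinite strictly decreasing chain of lower sets.

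### 2.2. Ordered semigroups and varieties

A *variety* is a class of finite ordered semigroups, or monoids, closed under ordered substructures, images by order-preserving morphisms, and finite products. An *unordered* variety is regarded as such a class by giving its members all their stable orders.

A *$\mathbf U$-language* is the inverse image of an upper set under a morphism from $A^+$ into a member of $\mathbf U$. For monoids, $A^*$ replaces $A^+$. (Lower sets are used in [7,14], which reverses inequalities.) These languages are closed under finite unions, finite intersections and inverse morphisms, which must be nonerasing in the semigroup case. A regular language is a $\mathbf U$-language if and only if its syntactic ordered semigroup, or monoid, lies in $\mathbf U$ [14].

Write $u\le_{\mathbf U}v$ if $\varphi(u)\le\varphi(v)$ for all morphisms $\varphi$ into members of $\mathbf U$. Equivalently, every $\mathbf U$-language containing $u$ contains $v$. This quasi-order is stable and is preserved by nonerasing morphisms. Closure under unions gives:

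$$\text{if $F$ is finite and $w\notin{\uparrow}F$, some $\mathbf U$-language contains $F$ but not $w$.}\tag{1}$$

Let $\equiv_{\mathbf U}$ be the associated congruence. The variety is *locally finite* if $\equiv_{\mathbf U}$ has finite index over every alphabet. It is *periodic* if it satisfies $x^i=x^j$ for some $1\le i<j$.

Let $M$ be an ordered monoid and $N$ an ordered semigroup. Put $N^1=N$ if $N$ is a monoid. Otherwise adjoin an identity, comparable only with itself. The *wreath product* $M\circ N$ [15] consists of the pairs $(f,y)$ with $f:N^1\to M$ order-preserving and $y\in N$. It is ordered componentwise, and

$$(f,y)(f',y')=\bigl(q\mapsto f(q)f'(qy),\ yy'\bigr).$$

Throughout, $\mathbf V$ is a variety of ordered monoids and $\mathbf W$ one of ordered semigroups. The semigroup variety $\mathbf V*\mathbf W$ is generated by the products $M\circ N$ with $M\in\mathbf V$ and $N\in\mathbf W$.

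A *valuation* is a morphism $w\mapsto(f_w,\varphi(w))$ from $A^+$ into such a product, together with a state $q_0\in N^1$. Setting $\varphi(\varepsilon)=1$, define

$$[p\,|\,w]=f_w(q_0\varphi(p))\in M\qquad(p\in A^*,\ w\in A^+).$$

This is the output produced on $w$ after reading $p$. The definitions give

$$[p\,|\,uv]=[p\,|\,u]\,[pu\,|\,v],\tag{2}$$

$$p\le_{\mathbf W}p'\ \Longrightarrow\ [p\,|\,w]\le[p'\,|\,w]\qquad(p,p'\in A^+),\tag{3}$$

$$u\le_{\mathbf V*\mathbf W}v\iff u\le_{\mathbf W}v\text{ and }[\varepsilon\,|\,u]\le[\varepsilon\,|\,v]\text{ for every valuation}.\tag{4}$$

Taking the functions $f_a$ constant, we also get

$$u\le_{\mathbf V*\mathbf W}v\ \Longrightarrow\ u\le_{\mathbf V}v\text{ and }u\le_{\mathbf W}v.\tag{5}$$

### 2.3. Inference and learning in the limit

A learner *identifies* a language $L$ if, on every enumeration of $L$, its conjectures are eventually equal to one automaton for $L$ [8]. Targets are nonempty subsets of $A^+$; for monoid varieties we discard the empty word. A variety is *identifiable* if, for every alphabet, one learner identifies all its targets.

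Our negative results apply to arbitrary learners. Our learners are computable whenever the variety is recursively enumerable, and $\mathbf V*\mathbf W$ is so if both factors are.

Angluin's necessary condition [1] holds for arbitrary learners: each member $L$ of an identifiable family has a finite subset $T$ such that no member $L'$ satisfies $T\subseteq L'\subsetneq L$.

A family has *finite elasticity* if there are no infinite sequences of words $w_0,w_1,\dots$ and of members $L_1,L_2,\dots$ with $w_0,\dots,w_{i-1}\in L_i$ and $w_i\notin L_i$ for all $i\ge1$. For a variety we require this over every alphabet. By (1), it means that $\le_{\mathbf U}$ is always a wqo. Locally finite varieties have this property.

### 2.4. Some varieties used as factors

The unordered varieties $\mathbf J_1$ and $\mathbf R_1$ consist of the idempotent monoids satisfying $xy=yx$ and $xyx=xy$, respectively. Both are locally finite. The variety $\mathbf J^+$ is defined by $1\le x$. Its quasi-order is the subword order, which is a wqo [10].

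The languages of $\mathbf{LI}_k$ are the unions of classes of the congruence $\sim_k$. Here $u\sim_kv$ if $u=v$, or if both words have length at least $k$ and share their prefix and suffix of length $k-1$. The union of these varieties is $\mathbf{LI}$.

## 3. The general method

We use two known theorems.

**Theorem 1** (Ehrenfeucht, Haussler and Rozenberg [5]). *The upper and lower sets of a stable wqo on $A^+$ are regular.*

**Theorem 2** (Simon [18]). *Let $\psi$ be a morphism from $B^+$ into a finite semigroup. There is an integer $h$ such that every word labels the root of a tree of height at most $h$ with the following properties. Leaves are labelled by letters. An inner node has at least two children and is labelled by the concatenation of their labels. If it has more than two, their labels have the same idempotent image under $\psi$.*

### 3.1. The learner

Call $w\in A^+$ *irreducible* for $\mathbf U$ if no shorter $s\in A^+$ satisfies $s\le_{\mathbf U}w$. Every word is above an irreducible one. By stability, the irreducible words form a factorial set. A *basis* of $L$ is a finite $F\subseteq L$ with $L\subseteq{\uparrow}F$.

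**Proposition 3.** *The following are equivalent for a variety $\mathbf U$.*

(a) *$\mathbf U$ is identifiable.*

(b) *Over every alphabet there are finitely many irreducible words.*

(c) *Over every alphabet, every regular $L\subseteq A^+$ has a basis.*

**Proof.** (a)⇒(b). Take Angluin's set $T$ for $A^+$, which we may assume nonempty. By (1), $A^+={\uparrow}T$. So words longer than all words of $T$ are reducible.

(b)⇒(c). Regular subsets of $A^+$ are built from finite sets by union, product and $L\mapsto L^+$. Unions and products of bases are bases of the corresponding unions and products. Let $F$ be a basis of $L$, and let $\pi:B^+\to F^+$ extend a bijection from a new alphabet $B$ onto $F$. If $I$ is the finite set of irreducible words over $B$, then $L^+\subseteq{\uparrow}(F^+)\subseteq{\uparrow}\pi(I)$. Thus $\pi(I)$ is a basis of $L^+$.

(c)⇒(a). List the $\mathbf U$-languages over $A$ as $L_1,L_2,\dots$. After reading $t$ examples, which form a set $S$, output the canonical minimal automaton of

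$$H_t=\bigcup_{s\in S}\ \bigcap\{L_i: i\le t,\ s\in L_i\},$$

where an empty intersection is $A^+$. This is an upper set containing $S$. It therefore contains the target $L$ once $S$ contains a basis of $L$. It is contained in $L$ once $L$ occurs among $L_1,\dots,L_t$. □

The last argument also shows that, for identifiable $\mathbf U$, any algorithm returning the smallest $\mathbf U$-language that contains the sample converges to the target.

### 3.2. A fixed transducer

**Proposition 4.** *Let $\mathbf W$ be locally finite. If $\mathbf V$ is identifiable, so is $\mathbf V*\mathbf W$. If $\mathbf V$ is locally finite, so is $\mathbf V*\mathbf W$.*

**Proof.** Let $\bar p$ be the class of $p$ modulo $\equiv_{\mathbf W}$, with $\bar\varepsilon=\{\varepsilon\}$. As in the wreath product principle [16] and in [7], consider the sequential function

$$\tau(a_1\cdots a_m)=(\bar\varepsilon,a_1)(\overline{a_1},a_2)\cdots(\overline{a_1\cdots a_{m-1}},a_m).$$

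For any valuation, (3) shows that $(\bar p,a)\mapsto[p\,|\,a]$ defines a morphism into $M$. By (2), it sends $\tau(w)$ to $[\varepsilon\,|\,w]$. Hence, by (4),

$$u\equiv_{\mathbf W}v\ \text{ and }\ \tau(u)\le_{\mathbf V}\tau(v)\quad\Longrightarrow\quad u\le_{\mathbf V*\mathbf W}v.$$

This gives the second assertion, which is classical. For the first, let $C$ be a class of $\equiv_{\mathbf W}$. The regular language $\tau(C)$ has a $\mathbf V$-basis $\tau(F_C)$ with $F_C\subseteq C$ finite. The union of the sets $F_C$ is a $\mathbf V*\mathbf W$-basis of $A^+$, and Proposition 3 applies. □

### 3.3. An unknown transducer

When $\mathbf W$ is not locally finite, the function $\tau$ may need infinitely many states. We will instead cut words into blocks along which the states of all the transducers can only increase.

**Definition 5.** Let $X\subseteq A^+$ be infinite and factorial. A *block set* for $X$ is a finite $R\subseteq A^+$ with $R^+\cap X$ infinite. It is *$\mathbf U$-ascending* if each $u\in R^+$ satisfies $u\le_{\mathbf U}t$ for all sufficiently long $t\in R^+$. The variety $\mathbf U$ is *ascending* if every such $X$, over every alphabet, has a $\mathbf U$-ascending block set.

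The alphabet itself is a block set. If $R$ is a block set, so is each power $R^c$ with $c\ge1$, because $X$ is factorial. The next statement is a form of Brown's lemma [2].

**Lemma 6.** *Let $R$ be a block set for $X$, and suppose $R^+\subseteq L_1\cup\dots\cup L_m$ with each $L_i$ regular. Then there are an index $i$ and a block set $R'\subseteq R^+$ for $X$ with $R'^+\subseteq L_i$.*

**Proof.** Let $\pi:B^+\to R^+$ extend a bijection $B\to R$. The set $Y=\pi^{-1}(X)$ is infinite and factorial. Let $\varphi$ be a morphism into a finite semigroup recognizing all the $L_i$, and apply Theorem 2 to $\varphi\pi$.

Let $Y_d$ be the set of words of $Y$ that have a tree of height at most $d$. Since $Y_0$ is finite and $Y_h=Y$, there is a least $d\ge1$ with $Y_d$ infinite. Only finitely many words are products of two words of $Y_{d-1}$. So, for some idempotent $e$, the finite set $C=Y_{d-1}\cap(\varphi\pi)^{-1}(e)$ has $C^+\cap Y$ infinite.

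Then $R'=\pi(C)$ is a block set for $X$ and $\varphi(R'^+)=\{e\}$. The set $R'^+$ meets some $L_i$, and so lies within it. □

**Proposition 7.**

(a) *Every variety of finite elasticity is ascending.*

(b) *Every ascending variety is identifiable.*

(c) *Every periodic ascending variety is locally finite.*

**Proof.** (a) Fix $X$. Among the lower sets that contain $R_0^+$ for some block set $R_0$, choose a minimal one, $I$, and a corresponding $R_0$. Put $J=\bigcap_{r\in R_0}{\uparrow}r$. Then

$$R_0^+\subseteq J\cup\bigcup_{r\in R_0}(I\setminus{\uparrow}r),$$

and these sets are regular by Theorem 1. Each $I\setminus{\uparrow}r$ is a lower set strictly contained in $I$. By minimality, Lemma 6 must give a block set $R\subseteq R_0^+$ with $R^+\subseteq J$.

Let $u\in R^+$, say $u=r_1\cdots r_\ell$ with $r_i\in R_0$. Every sufficiently long $t\in R^+$ factors as $t_1\cdots t_\ell$ with $t_i\in R^+\subseteq J$. Then $r_i\le t_i$ for all $i$, so $u\le t$.

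(b) Suppose the set $X$ of irreducible words is infinite. Take an ascending block set $R$ for it and $r\in R$. Every sufficiently long $t\in R^+\cap X$ is above the shorter word $r$, a contradiction.

(c) Let the variety satisfy $x^i=x^j$ with $i<j$, and suppose it is not locally finite. Over some alphabet, the words with no shorter equivalent form an infinite factorial set $X$. Take an ascending block set $R$ for $X$ and $r\in R$.

Choose $t\in R^+\cap X$ longer than $r^j$ and above each of $r,\dots,r^{j-1}$. For large $m$ we have $t\le r^m$, and $r^m$ is equivalent to some $r^{m'}$ with $1\le m'<j$. Thus $t$ is equivalent to the shorter word $r^{m'}$, a contradiction. □

The following proposition is the central step.

**Proposition 8.** *Let $\mathbf V$ and $\mathbf W$ be ascending. If $\mathbf W$ is locally finite, or if $\mathbf V$ satisfies $x\le x^{n+1}$ for some $n\ge1$, then $\mathbf V*\mathbf W$ is ascending.*

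**Proof.** Fix an infinite factorial set $X\subseteq A^+$.

*Blocks for $\mathbf W$.* We choose a $\mathbf W$-ascending block set $R$ for $X$ such that

$$p\le_{\mathbf W}pt\qquad\text{for all }p,t\in R^+.\tag{6}$$

If $\mathbf W$ is locally finite, Lemma 6 gives $R$ with all words of $R^+$ equivalent, which suffices. Otherwise take an ascending block set $R_0$, and $c\ge1$ such that each $r\in R_0$ is below every product of at least $c$ words of $R_0$. Put $R=R_0^c$. Writing $p=p'r$ with $r\in R_0$, we have $r\le_{\mathbf W}rt$, and (6) follows.

*Blocks for $\mathbf V$.* Let $\pi:B^+\to R^+$ extend a bijection $B\to R$. Let $C$ be a $\mathbf V$-ascending block set for $Y=\pi^{-1}(X)$. For words over $B$, the symbols $\le_{\mathbf W}$, $\le_{\mathbf V*\mathbf W}$ and $[\,\cdot\,|\,\cdot\,]$ will refer to their images under $\pi$. The symbol $\le_{\mathbf V}$ refers to $B^+$ itself.

Given a valuation and $q\in B^+$, define a morphism $h_q:B^*\to M$ by $h_q(b)=[q\,|\,b]$. Expanding letter by letter with (2), and using (3) and (6), we obtain for $p,q,t,z\in B^+$:

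$$h_q(t)\le[q\,|\,t],\tag{7}$$

$$pz\le_{\mathbf W}q\ \Longrightarrow\ [p\,|\,z]\le h_q(z).\tag{8}$$

*Claim.* If $g=pu$ with $p,u\in C$, and $z\in C^+$, then $gz\le_{\mathbf V*\mathbf W}gt$ for all sufficiently long $t\in C^+$.

Since $R$ is ascending, $gz\le_{\mathbf W}gt$ for long $t$. By (4), it remains to compare outputs.

Suppose first that $\mathbf W$ is locally finite, so that $gz\equiv_{\mathbf W}g$. For long $t$ we have $z\le_{\mathbf V}t$. Hence, for every valuation,

$$[g\,|\,z]\le h_g(z)\le h_g(t)\le[g\,|\,t].$$

Multiplying on the left by $[\varepsilon\,|\,g]$ proves the claim in this case.

Suppose now that $\mathbf V$ satisfies $x\le x^{n+1}$. As $C$ and $R$ are ascending, every sufficiently long $t\in C^+$ factors as $t_1t_2$ with $t_1,t_2\in C^+$ and

$$u^n\le_{\mathbf V}t_1,\qquad z\le_{\mathbf V}t_2,\qquad gz\le_{\mathbf W}gt_1.$$

These conditions involve no valuation. For every valuation, (7) and (8) now give

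$$[p\,|\,u]\le[p\,|\,u]^{n+1}\le[p\,|\,u]\,h_g(u^n)\le[p\,|\,u]\,h_g(t_1)\le[p\,|\,u]\,[g\,|\,t_1],$$

$$[g\,|\,z]\le h_{gt_1}(z)\le h_{gt_1}(t_2)\le[gt_1\,|\,t_2].$$

Therefore

$$[\varepsilon\,|\,gz]=[\varepsilon\,|\,p]\,[p\,|\,u]\,[g\,|\,z]\le[\varepsilon\,|\,p]\,[p\,|\,u]\,[g\,|\,t_1]\,[gt_1\,|\,t_2]=[\varepsilon\,|\,gt],$$

and the claim is proved.

*Blocks for the product.* The finitely many regular languages $gC^+$, with $g\in C^2$, cover $(C^3)^+$. By Lemma 6, there is a block set $C'$ for $Y$ with $C'^+\subseteq gC^+$ for a single $g$. Then $\pi(C')$ is a block set for $X$, and it is $\mathbf V*\mathbf W$-ascending by the claim. □

### 3.4. Necessity of the inequality

**Lemma 9.** *Let $\mathbf U$ be identifiable and not periodic. For every $t\ge1$, the set $a^ta^*$ is a $\mathbf U$-language over $\{a\}$, up to the empty word.*

**Proof.** By Proposition 3, $a^i\le a^{i+d}$ for some $i,d\ge1$. If also $a^{j+d'}\le a^j$ for some $j,d'\ge1$, then $a^\ell\le a^{\ell+dd'}\le a^\ell$ for $\ell=\max(i,j)$, and $\mathbf U$ is periodic. Hence no word of $a^+$ is below a shorter one.

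Let $F$ be a basis of $a^ta^*$. For $1\le j<t$, (1) gives a $\mathbf U$-language that contains $F$, and so all of $a^ta^*$, but not $a^j$. Take the intersection of these languages. □

**Proposition 10.** *Let $\mathbf V$ and $\mathbf W$ be identifiable, with $\mathbf W$ not periodic. If $\mathbf V$ satisfies no inequality $x\le x^n$ with $n\ge2$, then $\mathbf V*\mathbf W$ is not identifiable, even over one letter.*

**Proof.** Fix $1\le i<j$. We show that $a^i\not\le_{\mathbf V*\mathbf W}a^j$. All words of $a^+$ are then irreducible, and the proof of (a)⇒(b) in Proposition 3 applies.

Let $B=\{b_0,\dots,b_j\}$ and

$$D=\bigcup_{l=0}^{i}\{w\in B^*:\ |w|_{b_l}=0\text{ and }|w|_{b_m}\le1\text{ for all }m<l\}.$$

Then $b_0\cdots b_{i-1}\in D$ and $b_0\cdots b_{j-1}\notin D$. Moreover, $D$ is closed under *raising*, that is, under replacing one occurrence of $b_m$ by $b_{m+1}$. Indeed, let $l$ witness membership, so that $m\ne l$. If $m>l$, then $l$ remains a witness. If $m<l$, the only occurrence of $b_m$ disappears, and $m$ becomes a witness.

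We next find a $\mathbf V$-language $K$ that is closed under raising and agrees with $D$ on words of length at most $j$. For $m\ge2$ we have $a\not\le_{\mathbf V}a^m$. We also have $\varepsilon\not\le_{\mathbf V}a^m$, since otherwise $a\le_{\mathbf V}a^{m+1}$. By (1) and closure under intersection, some $\mathbf V$-language $E\subseteq a^*$ contains $\varepsilon$ and $a$ but none of $a^2,\dots,a^{2j}$. Then

$$D'=\bigcup_{l=0}^{i}\{w\in B^*:\ a^{2|w|_{b_l}}\in E\text{ and }a^{|w|_{b_m}}\in E\text{ for all }m<l\}$$

is a $\mathbf V$-language that agrees with $D$ up to length $j$. There are two cases.

- If $\mathbf V$ is periodic, it has finitely many languages over $\{a\}$. We can then exclude all $a^m$ with $m\ge2$ and take $E=\{\varepsilon,a\}$. Put $K=D'=D$.
- Otherwise put $K=D'\cup B^{>j}=D\cup B^{>j}$. This is a $\mathbf V$-language by Lemma 9. The empty word causes no difficulty, as it belongs to $D'$.

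Let $\eta:B^*\to M$ be the syntactic morphism of $K$. Then $M\in\mathbf V$ and

$$\eta(b_0)\le\dots\le\eta(b_j),\qquad \eta(b_0\cdots b_{i-1})\not\le\eta(b_0\cdots b_{j-1}).$$

By Lemma 9, there are a surjective morphism $\varphi:a^+\to N\in\mathbf W$ and upper sets $P_1,\dots,P_j\subseteq N$ with $\varphi^{-1}(P_t)=a^ta^*$. The semigroup $N$ is not a monoid, because $\varphi(a)\notin P_2$ while $\varphi(a)N\subseteq P_2$.

For $q\in N^1$, let $\rho(q)$ be the number of sets $P_t$ containing $q$, and put $f(q)=\eta(b_{\rho(q)})$. This function is order-preserving. The valuation $a\mapsto(f,\varphi(a))$ with $q_0=1$ has $[\varepsilon\,|\,a^m]=\eta(b_0\cdots b_{m-1})$ for $1\le m\le j$. By (4), $a^i\not\le_{\mathbf V*\mathbf W}a^j$. □

### 3.5. The characterization

**Theorem 11.** *Let $\mathbf V$ be a variety of ordered monoids and $\mathbf W$ a variety of ordered semigroups.*

(a) *If $\mathbf W$ is locally finite, then $\mathbf V*\mathbf W$ is identifiable if and only if $\mathbf V$ is.*

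(b) *If $\mathbf V$ and $\mathbf W$ have finite elasticity and $\mathbf W$ is not locally finite, then $\mathbf V*\mathbf W$ is identifiable if and only if $\mathbf V$ satisfies $x\le x^n$ for some $n\ge2$. The "only if" direction needs no assumption on $\mathbf V$.*

*In the positive cases the learner of Proposition 3 succeeds. It is computable if both factors are recursively enumerable.*

**Proof.** By (5), a word that is irreducible for one factor is irreducible for the product. Thus both factors of an identifiable product are identifiable. Together with Proposition 4, this proves (a).

In (b), sufficiency follows from Propositions 7(a), 8 and 7(b). For necessity, $\mathbf W$ is not periodic by Proposition 7(a,c), so Proposition 10 applies. □

**Corollary 12.** *Let $\mathbf V$ be unordered and let $\mathbf W$ have finite elasticity. Then $\mathbf V*\mathbf W$ is identifiable if and only if $\mathbf V$ is locally finite and, in addition, $\mathbf W$ is locally finite or every monoid of $\mathbf V$ is a union of groups.*

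**Proof.** Here $\le_{\mathbf V}$ is symmetric, so by Proposition 3 the variety $\mathbf V$ is identifiable exactly when it is locally finite. It then satisfies some identity $x^i=x^{i+d}$ with $d\ge1$. If its monoids are unions of groups, this gives $x=x^{1+d}$. Conversely, $x=x^n$ with $n\ge2$ places every element in a group. Now apply Theorem 11. □

**Corollary 13.** *Let $\mathbf V_1,\dots,\mathbf V_r$ and $\mathbf W$ have finite elasticity. Then $\mathbf V_1*(\mathbf V_2*(\cdots(\mathbf V_r*\mathbf W)))$ is identifiable if and only if, for every $i$, either $\mathbf V_i$ satisfies $x\le x^n$ for some $n\ge2$, or all of $\mathbf V_{i+1},\dots,\mathbf V_r,\mathbf W$ are locally finite.*

**Proof.** Put $\mathbf U_{r+1}=\mathbf W$ and $\mathbf U_i=\mathbf V_i*\mathbf U_{i+1}$. By Proposition 4 and (5), $\mathbf U_i$ is locally finite exactly when all its factors are. If the condition holds, Propositions 7 and 8 show in turn that each $\mathbf U_i$ is ascending, and hence identifiable.

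Otherwise let $i$ be the largest index at which it fails. Then $\mathbf U_{i+1}$ is ascending and not locally finite, so it is not periodic. By Proposition 10, $\mathbf U_i$ is not identifiable. By (5), neither is $\mathbf U_1$. □

The bracketing is part of the statement. The factors cannot be regrouped as in the unordered theory, since an order-preserving map into a quotient of $M$ need not lift to one into $M$.

## 4. Examples

### 4.1. Transducers with windows of unbounded length

For $C\subseteq A$ and $w\in A^+$, write $w=w'z$, where $z$ is the longest suffix of $w$ in $C^*$. Let $e_C(w)$ be the last letter of $w'$, or $\varepsilon$ if $w'$ is empty. Let $v_C(w)$ be the vector of letter counts of $z$. Define $u\preceq_k w$ if

$$u\sim_kw,\qquad e_C(u)=e_C(w)\ \text{ and }\ v_C(u)\le v_C(w)\ \text{ for all }C\subseteq A.$$

Let $\mathbf W_k$ be the variety defined by all inequalities $u\le w$ with $u\preceq_kw$, over all alphabets.

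**Proposition 14.** *The $\mathbf W_k$-languages are the upper sets of $\preceq_k$. Both $\mathbf W_k$ and $\mathbf W_k\cap\mathbf{LI}$ contain $\mathbf{LI}_k$, have finite elasticity and are not locally finite.*

**Proof.** Multiplying by a letter on either side updates $e_C$ in a way that depends only on $e_C$ and the letter. According to the same data, it leaves $v_C$ unchanged, adds a unit vector, or resets it to zero. So $\preceq_k$ is stable.

Let $h$ be a nonerasing morphism and $D$ a subset of its target alphabet. Put $C=\{a:h(a)\in D^+\}$, and write $w=w'z$ as above. Then $e_D(h(w))$ depends only on $e_C(w)$. Also, $v_D(h(w))$ is the count vector of $h(z)$ plus a vector depending only on $e_C(w)$. So $h$ preserves $\preceq_k$.

By Dickson's lemma $\preceq_k$ is a wqo, and by Theorem 1 its upper sets are regular. The two properties just proved show that their syntactic ordered semigroups satisfy the defining inequalities. Conversely, every $\mathbf W_k$-language is an upper set by definition. Thus $\mathbf W_k$ and its subvarieties have finite elasticity.

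Finally, the $\mathbf{LI}_k$-languages and the infinitely many languages $A^*a^m$ are upper sets of $\preceq_k$ and are $\mathbf{LI}$-languages. □

For locally finite $\mathbf V$, Proposition 4 and (5) now give

$$\mathbf V*\mathbf{LI}_k\ \subsetneq\ \mathbf V*(\mathbf W_k\cap\mathbf{LI})\ \subseteq\ \mathbf V*\mathbf{LI}.$$

By Corollary 12, the middle variety is identifiable when $\mathbf V$ is $\mathbf J_1$, $\mathbf R_1$, or the commutative variety defined by $x^{p+1}=x$. These are the bases of the locally testable, right locally testable and modular families of [7]. For $\mathbf J_1$, it contains the language "every $b$ is immediately preceded by $a^m$" for all $m$ at once.

### 4.2. Smallest languages that contain a positive sample S

For the bases $\mathbf J_1$ and $\mathbf J^+$, the enumeration in Proposition 3 can be replaced by a direct construction. Here $\uparrow$ refers to $\le_{\mathbf W}$, with ${\uparrow}\varepsilon=\{\varepsilon\}$. Let $s=a_1\cdots a_m$ and $p_i=a_1\cdots a_{i-1}$. Position $t$ of a word $w=c_1\cdots c_\ell$ *covers* position $i$ of $s$ if $c_t=a_i$ and $c_1\cdots c_{t-1}\in{\uparrow}p_i$.

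**Proposition 15.** *Suppose that ${\uparrow}p$ is a $\mathbf W$-language for every $p\in A^+$, and that some member of $\mathbf W$ is not a monoid.*

(a) *The smallest $\mathbf J_1*\mathbf W$-language containing $s$ consists of the words $w\in{\uparrow}s$ such that every position of $s$ is covered and every position of $w$ covers some position of $s$.*

(b) *The smallest $\mathbf J^+*\mathbf W$-language containing $s$ consists of the words $w\in{\uparrow}s$ having positions $t_1<\dots<t_m$ such that $t_i$ covers $i$.*

*For a finite sample $S$, the smallest language is the union of these over $s\in S$.*

**Proof.** If $t$ covers $i$, then $[p_i\,|\,a_i]\le[c_1\cdots c_{t-1}\,|\,c_t]$ for every valuation. In (a), multiply these inequalities over all covering pairs and use idempotency and commutativity. In (b), multiply them in order and use $1\le x$ at the remaining positions. By (4), every word described is above $s$ in the product variety. It remains to show that the two sets, which contain $s$, are languages of that variety.

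Choose $\varphi:A^+\to N\in\mathbf W$, with $N$ not a monoid, and upper sets $P_i$ with $\varphi^{-1}(P_i)={\uparrow}p_i$ for $i\ge2$. A direct product provides them. Put $P_1=\{1\}\subseteq N^1$ and $q_0=1$.

For (a), order $\{0,1\}$ by $0<1$. Let $f_a^i(q)=1$ exactly when $a=a_i$ and $q\in P_i$. With the operation $\max$, the functions $f_a^i$ test that position $i$ is covered. With the operation $\min$, the functions $\max_if_a^i$ test that every position covers some position of $s$. Intersect these languages with ${\uparrow}s$.

For (b), let $M$ be the monoid of order-preserving maps of $\{0,\dots,m\}$ that decrease no element, acting on the right and ordered pointwise. It lies in $\mathbf J^+$. Let $f_a(q)$ send $i-1$ to $i$ whenever $a=a_i$ and $q\in P_i$, and fix all other elements. Then $[\varepsilon\,|\,w]$ performs greedy matching, and it sends $0$ to $m$ exactly when the positions $t_i$ exist. Intersect again with ${\uparrow}s$. □

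For $\mathbf W_k$ the hypotheses hold, and automata for the sets ${\uparrow}p$ can be written down from the definition of $\preceq_k$. The construction is then a cascade as in [7], but its transducer is obtained from the sample: it is the product of those automata over the prefixes $p$ of $S$. It converges by Theorem 11. For $\mathbf J^+$, convergence also follows directly from Higman's theorem [10].

#### 4.2.1. Example

Let $m>k\ge2$ and $S=\{a^mb\}$. The smallest $k$-testable language containing $S$ is $a^ka^*b$, whatever the value of $m$. In $\mathbf W_k$ we have ${\uparrow}a^i=\{a^i\}$ for $i<k$ and ${\uparrow}a^i=a^ia^*$ for $i\ge k$. Proposition 15(a) therefore returns $a^ma^*b$, recovering $m$ from the sample.

### 4.3. Bases that admit no such extension

Suppose that $\{a\}$ is a $\mathbf V$-language over one letter. Then $\mathbf V$ satisfies no inequality $x\le x^n$ with $n\ge2$. This is the case for the $m$-piecewise testable languages with $m\ge2$ and for their right versions, on which the dot-depth one families of [7] are built.

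These bases are locally finite. By Theorem 11, their product with a variety $\mathbf W$ of finite elasticity is identifiable exactly when $\mathbf W$ is locally finite. If $\mathbf W\subseteq\mathbf{LI}$, that means a bounded window over each alphabet.

### 4.4. The role of finite elasticity

Both examples below use the existence of infinitely many square-free words over three letters [19].

Theorem 11(a) covers bases outside the scope of Kanazawa's theorem. Let $\mathbf V_0$ be defined by $x^2\le x$, $x^2=x^3$ and $x^2y=yx^2$. If $|w|_a\ge3$ and $w'$ results from erasing $a$ in $w$, then $a^2w'$ is shorter than $w$ and below it. So $\mathbf V_0$ is identifiable, and so is every $\mathbf V_0*\mathbf{LI}_k$. On the other hand, $\{w\}$ is a $\mathbf V_0$-language for each square-free $w$, because $px^2q=w$ forces $x=\varepsilon$. Hence $\mathbf V_0$ does not have finite elasticity.

In Theorem 11(b), finite elasticity of $\mathbf W$ cannot be weakened to identifiability. Let $\mathbf W_0$ be defined by $x^2y=x^2=yx^2$ and $x^2\le y$. Every word is above $aa$, so $\mathbf W_0$ is identifiable. The set ${\uparrow}p$ is $\{p\}$ if $p$ is square-free and $A^+$ otherwise, and both are $\mathbf W_0$-languages. The syntactic semigroup of $\{a\}$ is not a monoid, so Proposition 15 applies.

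Let $w$ be square-free and $s\le_{\mathbf J_1*\mathbf W_0}w$. If $p_i$ is a prefix of $w$, only position $i$ of $w$ can cover position $i$ of $s$. By induction, $s$ is a prefix of $w$, and then $w\in{\uparrow}s=\{s\}$. Thus every square-free word is irreducible. So $\mathbf J_1*\mathbf W_0$ is not identifiable, although $\mathbf J_1$ satisfies $x=x^2$.

## 5. Conclusions

Inference by cascades succeeds for every identifiable base variety when the transducers come from a locally finite variety. When both factors have finite elasticity and the variety of transducers is not locally finite, it succeeds exactly for the bases that satisfy some inequality $x\le x^n$ with $n\ge2$.

These results concern identification of varieties and give no bounds on time or data. We have not classified the products in which $\mathbf W$ is not locally finite and one factor is identifiable without having finite elasticity. Section 4.4 shows that the same criterion does not hold for all of them.
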